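# The Cost of Eliminating Disjunction from Propositional Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the stable model semantics, disjunction can be expressed by conjunction and implication, and satisfaction of the reduct can be expressed by a classical formula in two copies of the atoms. We determine the worst-case size of both translations, for formulas built with $\wedge,\vee,\to,\bot$ and without auxiliary atoms or shared subformulas. For a formula of size $n$, it is $n\cdot 2^{\Theta(\sqrt{\log n})}$. Thus neither translation can have size $n(\log n)^{O(1)}$, and a published $O(n\log n)$ bound for the second cannot be attained by any such encoding. We also show that an aggregate over atoms that is classically equivalent to a formula of size $L$ is strongly equivalent to a disjunction-free formula of size $O(L\log L)$.

## 1 Introduction

In answer set programming, a search problem is described by a logic program whose stable models are its solutions. Ferraris [2008] defined stable models for arbitrary propositional theories by means of a new reduct, and used this definition to give a semantics to aggregates. The syntactic novelty of his language is that implications can be nested.

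Two translations help to explain that language. The first removes disjunction. Lemma 1 of [Ferraris, 2008] replaces a disjunctive rule by a strongly equivalent disjunction-free theory of quadratic size. This is how that paper shows that nested implications, and aggregates with negative weights, are as hard as disjunction.

The second translation goes to classical logic. The condition "$X$ satisfies the reduct of $F$ relative to $Y$" can be written as a classical formula with one copy of the atoms for $X$ and one for $Y$. Such formulas underlie the encodings of stable models by quantified Boolean formulas [Pearce *et al.*, 2009] and their second-order definition [Ferraris *et al.*, 2011].

How small can these translations be for an arbitrary formula of size $n$? It turns out that the answer is the same for both. They can be carried out in size $n\cdot2^{O(\sqrt{\log n})}$, and this is optimal up to the constant in the exponent. The lower bound is our main result. It needs no complexity assumption and no restriction on the depth or the polarities of the translation. It does assume that formulas are written as trees and that no auxiliary atoms are used.

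The next section states the bounds and compares them with earlier work. Section 3 applies them to aggregates. The proofs are collected in Section 4, and Section 5 concludes.

## 2 Translations of propositional theories

### 2.1 Definitions

*Formulas* are built from atoms and $\bot$ with $\wedge$, $\vee$ and $\to$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$, and identify a finite theory with the conjunction of its formulas. The *size* of a formula is its number of *leaves*, that is, occurrences of atoms and of $\bot$. Logarithms are binary.

The *reduct* $F^Y$ is the result of putting $\bot$ in place of the maximal subformulas of $F$ that the set $Y$ of atoms does not satisfy. Set $Y$ is a *stable model* of $F$ if it is a minimal model of $F^Y$. Two formulas are *strongly equivalent* if they have the same stable models after any theory is added to both.

A pair $X\subseteq Y$ determines a *valuation* with values $0<h<1$. An atom has value $1$ if it is in $X$, value $h$ if it is in $Y\setminus X$, and value $0$ otherwise. Conjunction is the minimum and disjunction the maximum. The value of $a\to b$ is $1$ if $a\le b$, and $b$ otherwise. This is the logic of here-and-there. We use the following facts ([Lifschitz *et al.*, 2001]; [Ferraris, 2008, Propositions 3 and 5]):

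- $F$ has value $1$ iff $X\models F^Y$, and has a nonzero value iff $Y\models F$;
- two formulas are strongly equivalent iff they have the same value under every valuation.

In particular, changing atoms between $h$ and $1$ can change a formula only between $h$ and $1$. On these two values the binary connectives are classical, with $h$ in the role of "false".

For each atom $q$ take a new atom $q'$, and let $Y'=\{q':q\in Y\}$. A *classical encoding* of $F$ is a formula $E$ such that, for all $X\subseteq Y$,
$$X\cup Y'\models E\quad\text{iff}\quad X\models F^Y.$$

### 2.2 Upper and lower bounds

**Proposition 1.** *Every formula of size $n$ has a classical encoding, and a strongly equivalent disjunction-free formula, of size $n\cdot2^{O(\sqrt{\log n})}$.*

**Proposition 2.** *For every sufficiently large $n$ there is a formula of size at most $n$, not containing $\bot$, for which*

*(a) every strongly equivalent disjunction-free formula, and*

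*(b) every classical encoding*

*has size $n\cdot2^{\Omega(\sqrt{\log n})}$.*

The same cost appears when we only want to describe stable models. Given a formula $H$ and an atom $p$, let $\Gamma_H$ consist of the rule $H\to p$ and the choices $q\vee\neg q$ for all other atoms $q$ of $H$.

**Proposition 3.** *In the worst case over formulas $H$ of size at most $n$, the smallest formula whose classical models are the stable models of $\Gamma_H$ has size $n\cdot2^{\Theta(\sqrt{\log n})}$.*

### 2.3 Example

The lower bound starts from formulas such as
$$\big(x_2\to((x_1\to(y\vee c_1))\vee c_2)\big)\to p .$$
Give $p$ the value $h$, let $x_1,x_2$ range over $\{h,1\}$, and let the "switches" $y,c_1,c_2$ range over $\{0,h\}$. Call an atom *on* if its value is $h$. The formula has value $h$ iff some $x_i$ is on together with one of $y,c_1,\dots,c_i$. The three values let it carry two facts outward: whether a switch is on, and whether an $x_i$ has been on since.

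Now take a long formula of this kind, and make $y$ a large subformula, which a translation cannot afford to repeat often. If $c_\ell$ is on, the $x_i$ before position $\ell$ must be combined with $y$, and the others must not. We will see that without disjunction one occurrence of $x_i$ cannot usually play both roles. This costs a constant factor. The main difficulty is to show that these factors multiply when the construction is nested.

### 2.4 Relationship with previous translations

Formula $F\vee G$ is strongly equivalent to
$$((F\to G)\to G)\wedge((G\to F)\to F)$$
(see [Dummett, 1959]), and Lemma 1 of [Ferraris, 2008] is a version of this identity for rules. Repeated use of the identity can give exponential size. Balancing the formula first, in the manner of [Spira, 1971], gives polynomial size.

The standard classical encoding is the translation $\tau$ of [Pearce *et al.*, 2009], which conjoins each implication with its primed copy. Proposition 5(1) of that paper states that if $F$ has $n$ connectives then $\tau[F]$ has at most $n+(n+1)\log(n+1)$. In fact $\tau$ is quadratic on a chain of nested implications. Proposition 2(b) shows that no other encoding meets the stated bound either. The complexity results of that paper need only a polynomial bound and are not affected.

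We know of no earlier superlinear lower bound that covers all translations of either kind. If subformulas may be shared, both kinds are linear. Translations with auxiliary atoms are studied in [Cabalar *et al.*, 2005] and, for intuitionistic provability, in [Jeřábek, 2017].

Our proofs borrow three ideas from Boolean complexity:

- cutting a formula into many pieces of comparable size [Bonet and Buss, 1994; Bshouty *et al.*, 1995];
- viewing what lies between a few selected leaves as functions of one argument [Nechiporuk, 1966];
- bounding the sensitivity of a formula by its size [Khrapchenko, 1971].

## 3 Aggregates

An *aggregate over atoms* is an expression $A$ of the form
$$op\langle\{q_1=w_1,\dots,q_n=w_n\}\rangle\prec N.$$
A set of atoms satisfies it if $op$, applied to the weights of the true atoms, stands in relation $\prec$ to $N$. In the semantics of [Ferraris, 2008], for $X\subseteq Y$,
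$$X\models A^Y\quad\text{iff}\quad X\models A\text{ and }Y\models A.\tag{1}$$
Proposition 12 of that paper identifies $A$ with a propositional formula that can have exponential size. A formula that is only classically equivalent to $A$ cannot generally replace it. However, strong equivalence costs at most a logarithmic factor more.

**Proposition 4.** *If an aggregate over atoms is classically equivalent to a formula of size $L\ge2$, then it is strongly equivalent to a disjunction-free formula of size $O(L\log L)$.*

For instance, $q_1\vee\dots\vee q_n$ is the aggregate $sum\langle\{q_1=1,\dots,q_n=1\}\rangle\ge1$. So the quadratic size in Ferraris's Lemma 1 drops to $O(n\log n)$ if arbitrary disjunction-free formulas are allowed.

Nested aggregates behave differently. Formulas $F\vee G$ and $F\to G$ correspond to
$$sum\langle\{F=1,G=1\}\rangle\ge1\qquad\text{and}\qquad sum\langle\{F=-1,G=1\}\rangle\ge0 .$$
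By Proposition 2(a), the bound of Proposition 4 fails for conjunctions of nested aggregates of these two kinds.

## 4 Proofs

### 4.1 Proofs of Propositions 1 and 4

We view formulas as trees. A connected part of a tree has a *hole* wherever an argument of one of its connectives is missing. Holes are not leaves. A *context* is a part with at most one hole. A *joint* is a part consisting of a single connective. A *piece* is a context or a joint.

**Lemma 1.** *(a) A part with $d\ge1$ holes can be partitioned into $d-1$ joints and at most $2d-1$ contexts.*

*(b) Let $M\ge2$. A context with $L$ leaves can be partitioned into $O(1+L/M)$ pieces with at most $M$ leaves each. The same holds if only some designated leaves are counted.*

*Proof.* For (a), take as joints the connectives both of whose arguments lead to holes. For (b), work upward, and cut above a node as soon as the part still attached to it has more than $M/2$ counted leaves. Each resulting part has at most $M$ of them, and there are at most $2L/M$ cuts. Now apply (a) to the parts with several holes. ∎

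**Lemma 2.** *Every formula of size $n$ has a classical encoding of size $n\cdot2^{O(\sqrt{\log n})}$.*

*Proof.* For every context $C$ we construct a classical formula $E_C$ in which an extra atom $z$ occurs at most once. It will express that $C$ has value $1$, provided that the hole has a nonzero value and $z$ says whether that value is $1$.

Let $C$ have $L$ leaves. For a node $u$, let $T_u$ be the subformula at $u$, with atoms primed and the hole replaced by $\top$. It expresses that $u$ has a nonzero value, and it has size $O(L)$.

Partition $C$ into pieces. Working upward, we define a formula $E_u$ for the root $u$ of each piece, expressing that $u$ has value $1$. For the hole of $C$ we take $z$.

- For a joint $u_1\wedge u_2$ or $u_1\vee u_2$, combine $E_{u_1}$ and $E_{u_2}$ by the same connective.
- For a joint $u_1\to u_2$, take $(E_{u_1}\to E_{u_2})\wedge T_u$.
- For a context $Q$ without a hole, take $E_Q$. A single leaf is its own encoding.
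- For a context $Q$ whose hole is filled by $u_1$, take
$$\big(T_{u_1}\wedge E_Q[z:=E_{u_1}]\big)\vee\big(\neg T_{u_1}\wedge E_{Q[\bot]}\big).$$

Each $E_u$ is used at most once, so $z$ occurs at most once in the result.

Put $k=2^{\lceil\sqrt{\log n}\rceil+1}$. If $L<2k$, use the partition into single nodes, which gives size $O(kL)$. Otherwise use Lemma 1(b) with $M=\lfloor L/k\rfloor$, which gives $O(k)$ pieces.

Let $R(L)$ be the largest ratio between the size of $E_C$ and the number of leaves of $C$, over contexts with at most $L$ leaves. Since $Q[\bot]$ has at most twice as many leaves as $Q$,
$$R(L)\le3R(2L/k)+O(k).$$
The recursion has depth at most $\lceil\sqrt{\log n}\rceil$, so $R(n)=2^{O(\sqrt{\log n})}$. ∎

**Lemma 3.** *A formula $F$ with a classical encoding $E$ of size $L\ge2$ is strongly equivalent to a disjunction-free formula of size $O(L\log L)$.*

*Proof.* Write $E$ as an AND-OR combination of literals and constants. Call a part $C$ of $E$ *undefined* if it contains $q$ or $q'$ for some atom $q$ with value $h$. Let $U_C$ be the conjunction of $\neg\neg q\to q$ over the atoms $q$ such that $q$ or $q'$ occurs in $C$. Its value is $h$ if $C$ is undefined, and $1$ otherwise.

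For subformulas $A$ of $E$ we construct disjunction-free formulas $\tilde A$. The value of $\tilde A$ is $h$ if $A$ is undefined and false in $X\cup Y'$, and $1$ otherwise. For the leaves $q$ and $\neg q'$ take $U_A$, and for the other leaves take $\top$.

For a larger $A$, descend to a leaf, always entering a larger argument. This writes $A$ as a chain of steps $\cdot\wedge A_i$ and $\cdot\vee A_i$ applied to "true", where each $A_i$ has at most half the leaves of $A$. For a chain $C$ we construct a context $\tilde C$ that acts on $\{h,1\}$ as $C$ does if $C$ is undefined, and as the identity otherwise. Then $\tilde A=\tilde C[\top]$.

For the two kinds of single steps take, respectively,
$$\cdot\wedge\tilde A_i\qquad\text{and}\qquad(\tilde A_i\to U_{A_i})\to\cdot\,.$$

Now let $C=C_2\circ C_1$, and write $U_i$ for $U_{C_i}$. Each $C_i$ acts as the identity or as a constant. Obtain $T_i$ from $C_i[\bot]$, and $Z_i$ from $\neg C_i[\top]$, by dropping primes and eliminating disjunction classically. When $C_i$ is not undefined, these formulas take values in $\{0,1\}$ and say that $C_i$ is constantly true and constantly false, respectively. Let
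$$J_i=\big(((U_i\wedge T_i)\to U_{3-i})\to\cdot\,\big)\wedge\big((U_i\wedge Z_i)\to U_{3-i}\big).$$
If $C_{3-i}$ is undefined and $C_i$ is not, then $J_i$ acts as $C_i$. In all other cases it is the identity. So we can take $\tilde C=J_2\circ\tilde C_2\circ J_1\circ\tilde C_1$.

Split each chain at a step such that the parts before and after it each have at most half of its leaves. The two compositions add size linear in the number of leaves. That number is halved at least once in every two rounds of the recursion, so $\tilde E$ has size $O(L\log L)$.

Finally, let $E_0$ be $E$ with primes dropped and disjunction eliminated classically. It is classically equivalent to $F$. We claim that $\neg\neg E_0\wedge\tilde E$ always has the value of $F$. This is clear if $Y\not\models F$ or if $E$ is undefined. In the remaining case $X\cup Y'$ and $Y\cup Y'$ agree on the atoms of $E$, so both formulas have value $1$. ∎

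**Proposition 1** follows from Lemmas 2 and 3.

For **Proposition 4**, let $\Phi$ be classically equivalent to the aggregate, and let $\Phi'$ be its primed copy. By (1), $\Phi\wedge\Phi'$ is a classical encoding of the aggregate, and Lemma 3 applies. ∎

### 4.2 Proofs of Propositions 2 and 3

#### The hard formula

Let $D$ be a sufficiently large integer, and put
$$B=2^D,\qquad r=20D,\qquad g=B^8,\qquad k=g\,2^r,\qquad m=k^{D+1}.$$
All constants hidden in $O(\cdot)$ are absolute.

Take $k$ complete $k$-ary trees of height $D$, and call their nodes *blocks*. The $m$ blocks of height $0$ are atoms, called *inputs*. The children of a block $v$ of height $t\ge1$ are divided into $2^r$ *groups* of size $g$. The groups are named by the strings $j\in\{0,1\}^r$ and ordered lexicographically.

Block $v$ has its own atoms, called *switches*. There are $k^t$ *master* switches, with disjunction $y_v$. For each group $j$ there are $gk^{t-1}$ further switches, with disjunction $c_{v,j}$. We use one more atom $p$.

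For an input $x$ let $F_x=x$. For any other block $v$, define $F_v$ as follows.

1. Start with $S:=y_v$.
2. For each group $j$ in order, set $S:=S\vee c_{v,j}$, and then set $S:=(F_u\to S)$ for each child $u$ in the group.
3. Let $F_v$ be $S\to p$.

Let $F$ be the conjunction of the $F_v$ over the $k$ roots. Its size is at most $2(D+1)m$.

A valuation is *admissible* if $p$ has value $h$, each input has value $h$ (*on*) or $1$ (*off*), and each switch has value $h$ (*on*) or $0$ (*off*). A child of $v$ in group $j$ is *enabled* if a master switch of $v$ is on, or a switch of $v$ for some group $j'\le j$ is on.

By induction, $F_v$ has value $h$ if $F_u$ has value $h$ for some enabled child $u$, and has value $1$ otherwise. So $F$ has value $h$ if some input that is on is reached from a root through enabled children, and has value $1$ otherwise.

Let $G$ be a disjunction-free formula that agrees with $F$ on all admissible valuations, any other atoms of $G$ being given fixed values. Let $N$ be the number of occurrences of inputs and switches in $G$. We will prove that
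$$N\ge\tfrac12(7/6)^D m.\tag{2}$$

Every input occurs in $G$, so $N\ge m$. We may assume $N\le Bm$, since otherwise (2) holds. Call an input *light* if it has at most $2B$ occurrences. At least half of the inputs are light.

#### Flipped pieces

We count only occurrences of inputs and switches as leaves. Applying Lemma 1(b) repeatedly, we get partitions $\Pi_D,\dots,\Pi_0$ of $G$, each refining the one before, such that the pieces of $\Pi_t$ have at most $M_t=B^5k^t$ leaves.

We have $N\ge M_D$ and $|\Pi_t|=O(|\Pi_{t+1}|+N/M_t)$. As $k$ is large, induction gives
$$|\Pi_t|=O(N/M_t).$$

Under a valuation, a context computes a *map* from $\{0,h,1\}$ to itself, which is constant if there is no hole. An input $x$ *flips* a context under $\sigma$ if the maps with $x$ on and with $x$ off differ, the other atoms being as in $\sigma$. Joints are never flipped. If $x$ flips a piece of $\Pi_t$, it flips some piece of $\Pi_{t-1}$ inside it.

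Let $f_t(x,\sigma)$ be the number of pieces of $\Pi_t$ flipped by $x$ if $x$ is light, and $0$ otherwise. Thus $f_t\le2B$.

#### A random valuation

For each block $v$ of positive height choose, uniformly and independently:

- a child $\delta_v$, a *scale* $s_v\in\{1,\dots,r\}$ and a bit $e_v$;
- one master switch and one switch for each group, which we call *selected*.

Also toss a fair coin for each input.

These choices define an admissible valuation $\sigma$. Let $j$ be the group of $\delta_v$, and let $w=j_1\dots j_{s_v-1}$. Call $v$ *left* if $j_{s_v}=0$. The selected switch of group $w10\dots0$ is on. The selected master switch is on iff $v$ is left and $e_v=1$. All other switches of $v$ are off. Hence $\delta_v$ is enabled except when $v$ is left and $e_v=0$.

The *candidate* of a block is the input reached from it by following the chosen children. Let $x$ be an input, and let $v$ be its ancestor of height $t$.

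- Input $x$ is *live at $t$* if it is the candidate of $v$, and $e_u=1$ for its ancestors $u$ of heights $1,\dots,t$. This has probability $(2k)^{-t}$.
- Input $x$ is *stopped at $t$* if it is live at $t-1$, it is the candidate of $v$, block $v$ is left, and $e_v=0$.

An input is on in $\sigma$ iff it is stopped at some height and its coin shows heads.

We will follow the quantity
$$a_t=\frac1m\sum_x\mathbb E\,[\,f_t(x,\sigma)\mid x\text{ is live at }t\,].$$

**Lemma 4.** *$a_0\le N/m$ and $a_D\ge1/2$.*

*Proof.* An input flips only pieces in which it occurs, which gives the first claim.

The path to a stopped input contains a child that is not enabled, so $F$ has value $1$ under $\sigma$. If $x$ is live at $D$, turning it on changes that value to $h$. So $x$ flips some piece of $\Pi_D$. The second claim follows because at least half of the inputs are light. ∎

The next lemma shows that a stopped input rarely flips a piece of $\Pi_t$.

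**Lemma 5.** *For $1\le t\le D$,*
$$\mathbb E\sum_{x\text{ stopped at }t}f_t(x,\sigma)=O\big(Nk^{-t}B^{-5/2}\big).$$

*Proof.* We use the following standard form of the theorem of [Khrapchenko, 1971]. Take a classical formula over $\wedge,\vee,\to$ and constants, with $L$ occurrences of variables. Under a uniformly random assignment, the expected number of variables whose change alters its value is at most $\sqrt L$.

Fix all choices except the coins of the inputs stopped at $t$. Let $L_P$ be the number of occurrences of these inputs in a context $P\in\Pi_t$. For each of the three values of its hole, $P$ is either constantly $0$ or is given by a classical formula on $\{h,1\}$ with at most $L_P$ occurrences of variables. So the conditional expectation of the sum is at most
$$3\sum_P\sqrt{L_P}\le3\Big(|\Pi_t|\sum_PL_P\Big)^{1/2}.$$
Each input is stopped at $t$ with probability at most $k^{-t}$, so $\mathbb E\sum_PL_P\le Nk^{-t}$. The claim follows by concavity of the square root. ∎

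#### One block

Fix a block $v$ of height $t\ge1$, and fix all choices except $\delta_v,s_v,e_v$. Obtain $\tau$ from $\sigma$ by turning off all switches of $v$ and all inputs below $v$ that are live at $t-1$. Then $\tau$ does not depend on $\delta_v,s_v,e_v$. It differs from $\sigma$ only in selected switches of $v$ and in the candidate of $v$.

For a string $w$ of length less than $r$, let $\tau_w$ be $\tau$ with the selected switch of group $w10\dots0$ turned on. Let $\tau_w^+$ be $\tau_w$ with the selected master switch of $v$ turned on as well.

Call an input $x$ below $v$ *clean* if it is light, it is live at $t-1$, and no piece of $\Pi_{t-1}$ contains both $x$ and a selected switch of $v$. The pieces of $\Pi_{t-1}$ that contain a clean input behave identically under $\tau$, all $\tau_w$ and all $\tau_w^+$.

Let $x$ be clean and lie below group $j$, and write $w_s=j_1\dots j_{s-1}$. A piece $P\in\Pi_t$ *serves $x$ at scale $s$* if

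- $j_s=1$ and $x$ flips $P$ under $\tau_{w_s}$, or
- $j_s=0$ and $x$ flips $P$ under $\tau^+_{w_s}$ but not under $\tau_{w_s}$.

These are the two roles of Section 2.3. Let $d(x,P)$ be the number of pieces of $\Pi_{t-1}$ inside $P$ that $x$ flips under $\tau$. Call $x$ *exceptional* if some $P$ with $d(x,P)=1$ serves $x$ at more than $3r/4$ scales.

The following lemma is the only place where the absence of disjunction is needed.

**Lemma 6.** *If the selected master switch of $v$ occurs $\lambda_v$ times in $G$, then the number of exceptional inputs below $v$ is $O\big((\lambda_v+1)\,r^2e^{-r/8}\,k\big)$.*

*Proof.* A *predictor* is a function $\gamma$ from strings of length less than $r$ to $\{0,1\}$. We construct $O((\lambda_v+1)r^2)$ predictors with the following property: whenever $x$ is clean and $d(x,P)=1$, one of them satisfies $\gamma(w_s)=j_s$ at every scale $s$ at which $P$ serves $x$.

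This is sufficient. For a fixed predictor and a uniformly random $j$, the $r$ events $\gamma(w_s)=j_s$ are independent and have probability $1/2$. By Hoeffding's inequality, more than $3r/4$ of them hold for at most $e^{-r/8}2^r$ strings $j$. Below each group there are at most $g$ inputs live at $t-1$.

If $P$ does not contain the selected master switch, it can serve $x$ only when $j_s=1$. The constant predictor $1$ covers all such $P$.

From every other $P$, remove the pieces of $\Pi_{t-1}$ that contain this switch, and split the remaining parts as in the proof of Lemma 1(a). The joints used there are joints of $\Pi_{t-1}$, since a context has at most one hole. Over all $P$ we get $O(\lambda_v)$ contexts, each a union of pieces of $\Pi_{t-1}$.

Let $Q$ be the unique piece of $\Pi_{t-1}$ in $P$ that $x$ flips. It lies in one of these contexts, say $C$. The map of $C$ does not depend on the selected master switch. Call the map of $C$ under $\tau_w$, with $x$ turned on, the *new map*.

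Since $x$ changes no other piece of $P$, the new map, together with $C$ and $w$, determines whether $x$ flips $P$ under $\tau_w$. If $P$ serves $x$ at scale $s$, then $x$ flips $C$ under $\tau_{w_s}$, and $j_s=1$ iff $x$ flips $P$ under $\tau_{w_s}$. It therefore suffices to prove the following.

*Claim. For fixed $C$, each such $x$ can be given one of $O(r^2)$ labels so that the label and $w_s$ determine the new map whenever $x$ flips $C$ under $\tau_{w_s}$.*

If $C$ has no hole, its value can only change between $h$ and $1$, so one label is enough.

Otherwise, divide $C$ into *stages* along the path from its hole to its root. A stage is either a context of $\Pi_{t-1}$ on this path, or a joint on the path together with its other argument. Let $\pi_i$ count how often the path enters an implication through its antecedent in stages $1,\dots,i$. Call stage $i$ *straight* if $\pi_i=\pi_{i-1}$. These notions do not depend on a valuation.

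Call a stage *open* under $\tau_w$ if its map distinguishes $h$ from $1$. Each connective on the path acts as $\cdot\wedge c$, $c\to\cdot$ or $\cdot\to c$ for some value $c$. The only such maps that distinguish $h$ from $1$ are
$$\cdot\wedge1,\qquad 1\to\cdot\,,\qquad \cdot\to h .$$
The first two are the identity. The third takes all its values in $\{h,1\}$ and exchanges $h$ with $1$. An open stage consists of these three maps only. Consequently:

- an open straight stage is the identity;
- any other open stage $i$ takes all its values in $\{h,1\}$, and exchanges $h$ and $1$ exactly when $\pi_i-\pi_{i-1}$ is odd.

Let $\alpha(w)$ be the last stage that is not open under $\tau_w$, or $0$ if there is none. Let $\beta(w)$ be the first non-straight stage after $\alpha(w)$, or $\infty$ if there is none.

Suppose that $Q$ lies in stage $i$, and that $x$ flips $C$ under $\tau_w$. Then $i\ge\alpha(w)$, because stage $\alpha(w)$ erases any earlier change between $h$ and $1$. Three cases remain:
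$$\text{(I)}\ \ i=\alpha(w),\qquad\text{(II)}\ \ \alpha(w)<i\le\beta(w),\qquad\text{(III)}\ \ i>\beta(w).$$

The *type* of $x$ records whether stage $i$ is straight, and the parities of $\pi_{i-1}$ and $\pi_i$. If the stage is $Q$ itself, the type also records the map of $Q$ with $x$ on, which is independent of $w$ because $x$ is clean. Otherwise it records which of the three forms the joint has. There are $O(1)$ types.

The type, the case and $w$ determine the changed map $\varphi$ of stage $i$. This needs checking only for a joint. Its other argument $c$ changes between $h$ and $1$, and the old value of $c$ is known. In case (I) it is known because the stage is $\alpha(w)$, and in the other cases because the stage is open.

They also determine the new map of $C$.

- In case (I), we know which stage is replaced by $\varphi$.
- In case (II), a non-straight stage must be $\beta(w)$. A straight stage belongs to the run of identities between $\alpha(w)$ and $\beta(w)$, and it does not matter which of these is replaced by $\varphi$.
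- In case (III), all values after stage $\beta(w)$ lie in $\{h,1\}$. The other stages after $\beta(w)$ only preserve or exchange these values. The recorded parities determine their combined effect before and after $\varphi$.

It remains to identify the case. Let $i^*$ be the first non-straight stage at or after $i$, or $\infty$. Let $s_1$ be the first scale with $\alpha(w_{s_1})=i$, and $s_2$ the first with $\beta(w_{s_2})=i^*$. Either is $\infty$ if there is no such scale. The label of $x$ consists of its type, $s_1$ and $s_2$.

At scale $s$, case (I) holds iff $s_1\le s$ and $\alpha(w_{s_1})=\alpha(w_s)$. Failing that, case (II) holds iff $i^*=\beta(w_s)$, that is, iff $s_2\le s$ and $\beta(w_{s_2})=\beta(w_s)$. Both tests use only the label and prefixes of $w_s$. This proves the claim. ∎

**Lemma 7.** *For $1\le t\le D$, $\ a_t\le\frac34a_{t-1}+\frac1{16}$.*

*Proof.* For each input $x$ we use the notation above for its ancestor $v$ of height $t$. Write $\mathbb E_x$ for expectation conditional on $x$ being live at $t-1$.

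Let $x$ be light. The pieces of $\Pi_{t-1}$ that contain it have at most $2BM_{t-1}$ leaves in total. Under this conditioning, a given switch of $v$ is selected with probability at most $1/(gk^{t-1})$. A given input other than $x$ is the candidate of $v$ with probability at most $k^{-t}$. So, except with probability $2B^6/g=2B^{-2}$, these pieces contain neither a selected switch of $v$ nor a candidate of $v$ other than $x$. In that event $x$ is clean and $f_{t-1}(x,\tau)=f_{t-1}(x,\sigma)$. Hence
$$\frac1m\sum_x\mathbb E_xf_{t-1}(x,\tau)\le a_{t-1}+4/B.\tag{3}$$

Conditioning further on $x$ being live at $t$ fixes only $\delta_v$ and $e_v$. The scale $s=s_v$ remains uniform. Apart from $x$, the valuation $\sigma$ is then $\tau_{w_s}$ if $j_s=1$, and $\tau_{w_s}^+$ if $j_s=0$. We divide the flips counted in $a_t$ into four classes.

*Input $x$ is not clean.* By the estimate above, these flips contribute at most $4/B$.

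*Input $x$ is clean, but the piece does not serve it.* Then $j_s=0$ and the piece is flipped under $\tau_{w_s}$ too. Apart from $x$, this is the valuation $\sigma$ that arises when $x$ is stopped at $t$ with scale $s$. So the contribution is at most
$$\frac1m\sum_x\mathbb E_x\,\frac1r\sum_{s:\,j_s=0}f_t(x,\tau_{w_s})=\frac{(2k)^t}{m}\;\mathbb E\sum_{x\text{ stopped at }t}f_t(x,\sigma).$$
By Lemma 5, and since $2^t\le B$ and $N\le Bm$, this is $O(B^{-1/2})$.

*The piece serves $x$, and $x$ is exceptional.* There are $m/k^t$ blocks of height $t$, and $\sum_v\mathbb E\lambda_v\le N/k^t$. By Lemma 6 the contribution is at most
$$\frac{(2k)^{t-1}}{m}\cdot2B\cdot O\Big(\frac{N+m}{k^t}\,r^2e^{-r/8}\,k\Big)=O\big(B^3r^2e^{-r/8}\big).$$
This tends to $0$ as $D$ grows, because $8<e^{5/2}$.

*The piece serves $x$, and $x$ is not exceptional.* The fraction of scales at which $P$ serves $x$ is at most $\frac34d(x,P)$. Indeed, it is $0$ if $d(x,P)=0$, at most $3/4$ if $d(x,P)=1$, and at most $1$ otherwise. Since $\sum_Pd(x,P)=f_{t-1}(x,\tau)$, inequality (3) bounds the contribution by $\frac34a_{t-1}+3/B$.

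For large $D$ the error terms add up to at most $1/16$. ∎

If $a_t\ge1/2$, Lemma 7 gives $a_{t-1}\ge\frac43\big(a_t-\frac1{16}\big)\ge\frac76a_t$. Together with Lemma 4, this proves (2).

**Proposition 2.** *For every sufficiently large $n$ there is a formula of size at most $n$, not containing $\bot$, for which (a) every strongly equivalent disjunction-free formula, and (b) every classical encoding has size $n\cdot2^{\Omega(\sqrt{\log n})}$.*

*Proof.* Take the largest $D$ with $4(D+1)m\le n$. Since $\log m=28D(D+1)$, we have $D=\Theta(\sqrt{\log n})$. Let $F^*$ be the conjunction of $\lfloor n/(4(D+1)m)\rfloor$ copies of $F$ that share only the atom $p$. Its size is at most $n/2$.

Let $G$ be a disjunction-free formula that agrees with $F^*$ on admissible valuations. If we turn off the inputs and switches of all copies but one, (2) applies to the remaining copy. Summing over the copies, the size of $G$ is at least
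$$\frac{n\,(7/6)^D}{16(D+1)}=n\cdot2^{\Omega(\sqrt{\log n})}.\tag{4}$$
This proves (a).

For (b), take a classical encoding of $F^*$. Make the following replacements simultaneously, for inputs $x$, switches $c$ and subformulas $A_1\vee A_2$:
$$x',p'\mapsto\top,\qquad c,\bot\mapsto p,\qquad c'\mapsto(\neg c\to p),\qquad A_1\vee A_2\mapsto((A_1\to p)\to A_2).$$
Under an admissible valuation, the result evaluates the encoding with $h$ for false and $1$ for true. So it agrees with $F^*$. It is disjunction-free and larger by only a constant factor, so (4) applies. ∎

**Proposition 3.** *In the worst case over formulas $H$ of size at most $n$, the smallest formula whose classical models are the stable models of $\Gamma_H$ has size $n\cdot2^{\Theta(\sqrt{\log n})}$.*

*Proof.* Let $Y$ be a set of atoms of $\Gamma_H$. The reducts of the choices force every atom of $Y\setminus\{p\}$. So if $p\notin Y$, then $Y$ is stable iff $Y\not\models H$. If $p\in Y$, then $Y$ is stable iff $Y\setminus\{p\}\models H^Y$. The last condition is a substitution instance of a classical encoding of $H$, and Proposition 1 gives the upper bound.

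For the lower bound, obtain $H$ from $F^*$ by replacing each input $x$ with $x\to p$ and each switch $c$ with $c\wedge p$. Its size is at most $n$. A set $Y$ containing $p$ is stable iff $F^*$ has value $1$ under the admissible valuation in which exactly the inputs and switches in $Y$ are on.

In a formula describing the stable models, replace simultaneously
$$p\mapsto\top,\qquad\bot\mapsto p,\qquad x\mapsto(x\to p),\qquad c\mapsto(\neg c\to p),$$
and treat disjunctions as in the previous proof. The result is disjunction-free, is larger by only a constant factor, and agrees with $F^*$ on admissible valuations. So (4) applies. ∎

## 5 Conclusions

Without auxiliary atoms or sharing, eliminating disjunction and expressing the reduct classically both cost a factor $2^{\Theta(\sqrt{\log n})}$ in the worst case. For an aggregate over atoms, a logarithmic factor over its classical formula size is enough.

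The bounds are asymptotic, and the constants in the two exponents are far apart. We also do not know whether the lower bound holds for classical encodings that use equivalence as a primitive connective, since Khrapchenko's inequality fails for them.
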